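# The Communication Cost of Linear Model Clustering over Networks: Nearly Tight Bounds for the Tree-Based Fused Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we determine how much communication is needed to compute the clusters of the tree-based adaptive fused lasso of Zhang, Liu and Zhu. With $K$ nodes, $\hat S$ estimated clusters, well-conditioned designs and data of logarithmic word length, the worst-case cost is $K\hat S$ bits up to logarithmic factors. The lower bound holds for all randomized protocols, already with two covariates, nearly orthogonal designs and a fixed finite data alphabet. When $\hat S$ is unrestricted, sending all sufficient statistics to one node is optimal up to a constant factor. A deterministic algorithm attains the $K\hat S$ bound on every tree. With exactly orthogonal designs, the hard networks cost only nearly linear communication.

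## 1 Introduction

In this paper, we study the communication limits of distributed linear model clustering. Each of $K$ nodes in a network holds a regression dataset with $d$ covariates. The nodes wish to learn which of them share a coefficient vector, without pooling their data.

Zhang, Liu and Zhu [1] proposed an adaptive fused lasso on a spanning tree for this task. They proved oracle properties for the estimator and linear convergence for an ADMM solver. The purpose of the tree is to bring the communication cost down to $\Theta(K)$. However, this is the cost of one iteration. The clusters are defined by exact zeros of the solution, and linear convergence does not say when these zeros are known. This leads to the following question: *Can any algorithm compute these clusters with a total communication that is nearly linear in $K$?*

We show that the answer depends on the number $\hat S$ of clusters that the estimator produces. For $b$-bit data, our main results are as follows:

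- *Lower Bound for All Algorithms:* Let $d\ge2$. Even if $\hat S\le S$ is promised, deciding whether two given neighbors share a cluster takes $\Omega(KSb)$ bits. For $S=K$, this is the cost of centralizing the data.
- *Hardness of Approximate Counting:* The same number of bits is needed to distinguish at most $S$ clusters from $\Omega(K)$ clusters.
- *Matching Distributed Algorithm:* On every tree, well-conditioned instances can be solved exactly with $O(K\hat S(b+\log K)^3)$ bits. For diagonal Gram matrices, $\hat S$ can be replaced by the number of leaves, which is four in our hard networks.

Together, these results show that nearly linear communication is attainable with few clusters and unattainable in general. The proofs are given in the supplementary material.

## 2 Related work

The scalar fused lasso on a path or tree can be solved exactly by dynamic programming [2, 3] or by bisection on level sets [4]. Its solution path has also been studied [5]. These algorithms extend to vector coefficients when the coordinates decouple, which fails for general regression designs. Our algorithm uses them as a subroutine. It also uses the differential coding of iterates, which goes back to Tsitsiklis and Luo [6].

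The round lower bounds of [7, 8] for distributed optimization restrict the operations of the algorithm. The recent hop-count bounds for trees in [9] are specific to consensus ADMM. Bounds for arbitrary protocols appear in [6], where inputs are arbitrary convex functions, and in the work of Vempala, Wang and Woodruff [10]. The latter show that exact least squares and linear programming in fixed dimension need only $\tilde O(b)$ bits per machine.

Our reduction starts from half-plane membership. Its hardness is due to Hatami, Hosseini and Lovett [11], and the planar form we use follows Ahmed, Cheung, Hatami and Sareen [12]. Summing two-party bounds along a path is a classical idea [13].

The closest works to ours are [1] and [10]. Our results differ in three respects: 1) we bound total communication over all protocols, while [1] analyzes one iteration scheme; 2) the cost per link grows linearly with the network size in dimension two, which does not happen for the problems of [10] mentioned above; 3) our hard instances use the actual adaptive weights of [1], and their word length can be constant.

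## 3 Model and problem statement

Node $i$ holds $X_i\in\mathbb R^{n\times d}$ and $y_i\in\mathbb R^n$. Put $Q_i=X_i^\top X_i$ and $g_i=X_i^\top y_i$, and let $z_i=Q_i^{-1}g_i$ be the local least squares (OLS) estimate. Given the spanning tree $T$, the estimator $\hat w$ of [1] minimizes

$$
\sum_{i}\Big(\tfrac12w_i^\top Q_iw_i-g_i^\top w_i\Big)+\lambda\sum_{e=(i,j)\in T}\sum_{p=1}^d\pi_{e,p}\,\big|[w_i-w_j]_p\big|,\qquad \pi_{e,p}=\big|[z_i-z_j]_p\big|^{-\gamma}. \tag{1}
$$

The clusters are the components left after deleting the edges with $\hat w_i\ne\hat w_j$, and $\hat S$ is their number. We treat $d$ and $\gamma>0$ as constants.

**Assumption 1.** The entries of $Q_i$ and $g_i$, and the parameter $\lambda>0$, are integers of absolute value at most $2^b$. Each $Q_i$ is positive definite with condition number at most $\kappa$. Adjacent OLS estimates differ in every coordinate.

Under Assumption 1, all weights are finite and $\hat w$ is unique. Root the tree, and let $e(i)$ join node $i$ to its parent. For any $w$, define the flows

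$$
f_{e(i)}=g_i-Q_iw_i+\sum_{j\text{ child of }i}f_{e(j)}. \tag{2}
$$

Then $w=\hat w$ if and only if three conditions hold:

1. The right side of (2) vanishes at the root.
2. Every flow satisfies $|f_{e,p}|\le\lambda\pi_{e,p}$.
3. Whenever $[w_i-w_{\mathrm{parent}(i)}]_p\neq0$, the flow $f_{e(i),p}$ equals $\lambda\pi_{e(i),p}$ times the sign of this difference.

We call $\lambda\pi_{e,p}$ a capacity and $g_i-Q_iw_i$ the force at node $i$.

A protocol sends self-delimiting binary messages along network links, and silence carries no information. The tree and all parameters are public. Local computation and shared randomness are free, and a randomized protocol may err with probability $1/3$. Its *cost* is the expected total number of bits on the worst input.

**Remark 1.** We do not charge for constructing $T$. In our lower bounds the network is itself a tree, so the spanning tree rule of [1] returns the network.

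## 4 Problem reformulation: a linkage based approach

The weights in (1) depend on the data, so they cannot be chosen freely. We first remove this difficulty.

A *linkage* is a tree of maximum degree three. Each vertex $v$ holds $W_v\in\mathbb R^2$ at cost $\frac12W_v^\top Q_vW_v-g_v^\top W_v$. On each edge, one coordinate is *rigid* and must agree at the two ends. The other is *soft*, and its absolute difference is added to the cost. One vertex $J$ pays an extra $\frac\omega2\|W_J\|^2$. Coordinates tied together by rigid edges form one *variable*. Let $W^*$ denote the minimizer.

Let $\rho=2^{-k}\le\theta\le1/16$. A linkage is *bounded* if:

- each variable is shared by at most three vertices;
- the entries of $Q_v-I$ and of $g_v$ have absolute value at most $2\theta$ and $10$, respectively;
- all these entries are multiples of $\rho^4$.

**Lemma 1.** *Fix $d\ge2$ and $\gamma,\eta>0$. There are constants $\theta,r,\Lambda$, with $r,\Lambda\ge2$, for which the following holds. Take a bounded linkage, an edge $e_0$ at $J$ and an even number $N$, and let $\omega=N/(r\Lambda)$. Then there is an instance of (1) on a subdivision of the linkage, satisfying Assumption 1 with $\kappa=1+\eta$ and $b=4k+O(1)$, such that:*

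*i) each vertex $v$ becomes a connected block of at most $1+3r$ nodes, except that the block of $J$ also contains a path of $N$ nodes along $e_0$, called the wire;*

*ii) on the block of $v$, $\hat w_i$ equals $W_v^*/\Lambda$, padded with zeros;*

*iii) the pair $(Q_v,g_v)$ affects only the data of the node at $v$ itself.*

## 5 Lower bound: a half-plane based approach

We build a linkage from three encoders, a junction and an amplifier. The encoders store long numbers using short data. The junction tests a point against a line, and the amplifier turns the outcome into a large change in $\hat S$.

An *encoder* is a path of $m$ vertices. Vertex $i$ holds variables $x_{i-1},x_i$ and has cost

$$
\tfrac12x_{i-1}^2+\tfrac12(1+\xi_i)x_i^2-\rho\,\mathbf 1_{\{i>1\}}x_{i-1}x_i-\zeta_ix_i .
$$

The digits $\xi_i,\zeta_i$ are multiples of $\rho^4$ in $[-2\theta,2\theta]$. Minimizing the first $i$ costs over $x_0,\dots,x_{i-1}$ leaves $\frac12(1+\alpha_i)x_i^2-\beta_ix_i$ plus a constant. Here $(\alpha_1,\beta_1)=(\xi_1,\zeta_1)$ and

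$$
\alpha_i=\xi_i-\frac{\rho^2}{2+\alpha_{i-1}},\qquad \beta_i=\zeta_i+\frac{\rho\,\beta_{i-1}}{2+\alpha_{i-1}}. \tag{3}
$$

**Lemma 2.** *For every target in $[-\theta,\theta]^2$, there are digits for which the output $(\alpha_m,\beta_m)$ is within $\rho^m$ of the target in each coordinate, and all $(\alpha_i,\beta_i)$ lie in $[-2\theta,2\theta]^2$.*

The *junction* consists of adjacent vertices $J$ and $J'$, holding $(u,t_0)$ and $(v,t_0)$. Their costs are

$$
\tfrac{1+\omega}2(u^2+t_0^2)-\rho ut_0\qquad\text{and}\qquad\tfrac12(v^2+t_0^2)+\rho vt_0 .
$$

Encoders I and II are attached to $J$ with $x_m=u$. Encoder III is attached to $J'$ with $x_m=v$. The *amplifier* is a path of $\ell$ vertices attached to $J'$. Its $i$-th vertex holds $t_{i-1},t_i$ and has cost $\frac12(t_{i-1}^2+t_i^2)-\rho t_{i-1}t_i$.

```
encoder I ---(wire)--- J ------- J' ------- amplifier
                       |         |
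                  encoder II  encoder III
```

Adjacent vertices share exactly one variable, which we place in their rigid coordinate. This can be done consistently because the graph is a tree.

Two adjustments control the soft terms. First, each variable is stored with an offset, so that the coordinate of $W$ equals the variable plus its offset. The offset is $4$ for $t_i$ with $i$ odd, and for $x_{m-j}$ with $j\equiv1,2\pmod 4$. All other offsets are $0$. Every soft term then compares offsets $4$ and $0$, except for $|u-v|$ and the terms $|t_{i-1}-t_{i+1}|$.

Second, we orient each soft difference $s$ as $u-v$, as $t_{i-1}-t_{i+1}$, or as the coordinate with offset $4$ minus the one with offset $0$. We subtract $s$ from the objective by changing the vectors $g_v$. Each soft term thus becomes

$$\psi(s)=|s|-s,$$

which vanishes for $s\ge0$. The resulting linkage is bounded.

**Lemma 3.** *Let the digits be as in Lemma 2. In terms of the three encoder outputs, put*

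$$
\Gamma=\beta_{\rm I}+\beta_{\rm II}-(3+\omega+\alpha_{\rm I}+\alpha_{\rm II})\,\frac{\beta_{\rm III}}{2+\alpha_{\rm III}} .
$$

*If $\Gamma<0$, then $W^*_J=W^*_{J'}$ and $W^*$ is constant on the amplifier. If $\Gamma>0$, then $W^*_J\ne W^*_{J'}$ and all consecutive amplifier vertices differ.*

The product $\alpha_{\rm I}\beta_{\rm III}$ in $\Gamma$ is essential. Merely comparing two long numbers is cheap for a randomized protocol, while testing a point against a line is not.

To state this precisely, let $M$ be a power of four. Draw $a,q\in[M]$, $a'\in[M^2]$, $e\in[M^{3/2}]$ and $\sigma\in\{\pm1\}$ independently and uniformly. Set $q'=a'+aq+\sigma e$.

**Lemma 4** (after [11, 12])**.** *If Alice holds $(a,a')$ and Bob holds $(q,q')$, then finding $\sigma$ with error at most $1/3$ takes $\Omega(\log M)$ bits in expectation.*

We can now state the main result.

**Theorem 1.** *Fix $d\ge2$ and $\gamma,\eta>0$. There are constants $c,C>0$ such that the following holds whenever $b\ge C$ and $C(1+b^{-1}\log K)\le S\le K$. For each task below, there is a tree network with at most $K$ nodes, maximum degree three and four leaves, on which every protocol has cost at least $cKSb$ over inputs satisfying Assumption 1 with $\kappa=1+\eta$.*

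*i) (Cluster Membership) Given that $\hat S\le S$, decide whether two specified adjacent nodes share a cluster.*

*ii) (Cluster Counting) For $S<cK$, distinguish $\hat S\le S$ from $\hat S\ge cK$.*

Collecting all $(Q_i,g_i)$ at one node and returning the cut edges costs $O(K^2b)$ bits. Hence the worst-case cost of clustering is exactly $\Theta(K^2b)$.

## 6 Optimization algorithm: a bisection based distributed approach

In this section $\gamma$ is an integer, so that $\hat w$ is rational. Let $B=b+\lceil\log_2K\rceil$ and $\mu_i=\operatorname{tr}Q_i$.

The ADMM of [1] uses every link in each iteration but moves information only a bounded number of hops. On a path it therefore needs $\Omega(K^2)$ messages to compute $\hat w$, even when $\hat S=1$. We instead use sweeps over the whole tree to carry out the proximal gradient step

$$
\Phi(w)=\arg\min_x\sum_i\Big(\tfrac{\mu_i}2\|x_i\|^2-h_i^\top x_i\Big)+\lambda\sum_{e,p}\pi_{e,p}\big|[x_i-x_j]_p\big|,\qquad h_i=(\mu_iI-Q_i)w_i+g_i. \tag{4}
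$$

This problem separates over coordinates. In iteration $t$, we round the $h_i$ and the capacities up to multiples of $\delta_t=2^{-\lfloor t/(2d\kappa)\rfloor}$. Fix one coordinate. Let $c_e$ be its rounded capacities and $x$ the exact solution of the rounded problem. We will show that

$$|x_i-w_i^t|\le R_t:=2^{C_1B}\delta_t$$

for a suitable integer constant $C_1$.

An edge is *resolved* once its difference in $x$ is known to be nonzero with a known sign. Initially, these are the edges with $|w_i^t-w_j^t|>2R_t$. Each component of unresolved edges takes an interval of radius $2^{\lceil\log_24K\rceil}R_t$, centered at the current value of its top node. This interval contains all of the component's values $x_i$.

A *bisection step* uses the midpoint $\vartheta$ of each component's interval. Going up the tree, node $i$ computes

$$
m_i=h_i-\mu_i\vartheta+\sum_{j\text{ child of }i}\varphi_{e(j)}. \tag{5}
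$$

If $e(i)$ is unresolved, $\varphi_{e(i)}$ is $m_i$ clipped to $[-c_{e(i)},c_{e(i)}]$. Otherwise, it is $c_{e(i)}\operatorname{sign}(x_i-x_{\mathrm{parent}(i)})$. At the root we set $\varphi=0$.

Going down, the top node of a component declares $x_i>\vartheta$ exactly when $m_i>\varphi_{e(i)}$. Any other node does so exactly when

$$
m_i>c_{e(i)},\quad\text{or}\quad m_i>-c_{e(i)}\text{ and its parent has done so.} \tag{6}
$$

Unresolved edges whose ends disagree become resolved, and every interval is halved.

> **Algorithm 1: Exact distributed solver for (1).**
> 1. Neighbors exchange $(Q_i,g_i)$. Set $w^0=0$ and $S=1$.
> 2. Continue iterating until $t\ge C_2\kappa SB$. In each iteration, bisect until the intervals have length $\delta_t$, and take their left ends as $w^{t+1}$. Send each number as an increment from a nearby number that the receiver knows.
> 3. Threshold the edge differences of $w^t$ at $\frac12\,2^{-C_3SB}$ to obtain a sign pattern.
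> 4. If the pattern has at most $S$ clusters, solve its linear system exactly and check the optimality conditions. Stop if they hold.
> 5. Otherwise, double $S$ and return to Step 2.

**Theorem 2.** *Let $\gamma$ be a positive integer and let Assumption 1 hold.*

*i) (General Designs) On every tree, Algorithm 1 gives each node its exact $\hat w_i$ using $O(\kappa K\hat SB^3)$ bits.*

*ii) (Orthogonal Designs) If all $Q_i$ are diagonal and the tree has $L$ leaves, the clusters can be found using $O(\kappa KLB^3)$ bits.*

Theorems 1 and 2 match up to logarithmic factors when $\kappa$ is bounded and $b=O(\log K)$. On the four-leaf networks of Theorem 1, an arbitrarily small correlation between two covariates raises the cost from nearly linear to quadratic.

**Remark 2.** Theorem 1 is a worst-case statement, and its instances have exponentially small nonzero differences. This is unavoidable. If all nonzero coordinate differences of $\hat w$ across edges are promised to exceed $2^{-H}$, the proof of Theorem 2 finds the clusters with $O(\kappa KB^2(B+H))$ bits. We make no claim of hardness for typical data from a well-separated statistical model.

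## 7 Conclusion

In this work, we showed that exact clustering with the tree-based adaptive fused lasso costs $K\hat S$ bits up to logarithmic factors. A penalty with $K-1$ terms therefore guarantees nearly linear total communication only when the clusters are few. Two questions remain open: whether the factor $\kappa$ can be removed from Theorem 2, and how the optimal cost depends on a growing dimension $d$.

## Supplementary material

### A. Proof of Lemma 1

Let $r,\Lambda\ge2$ be powers of two, chosen below in this order, and put $\lambda=2r^2\rho^{-4}$. Write $W=\Lambda w$, $\tilde Q_i=Q_i/(\lambda\Lambda)$ and $\tilde g_i=g_i/\lambda$. After multiplication by $\Lambda/\lambda$, objective (1) has data $(\tilde Q_i,\tilde g_i)$ and capacities $\pi_{e,p}$. The OLS estimates are $z_i=\tilde Q_i^{-1}\tilde g_i/\Lambda$. We first take $d=2$.

*Construction.* An auxiliary node with prescribed OLS estimate $z$ has $\tilde Q=I/(r\Lambda)$ and $\tilde g=z/r$. Subdivide each edge $vv'$ by $2r$ auxiliary nodes. In the rigid coordinate, their estimates alternate between $\pm1/(2r)$. In the soft coordinate, they are

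$$
\tfrac1{2r},\tfrac2{2r},\dots,\tfrac12,\ -\tfrac12,\dots,-\tfrac2{2r},-\tfrac1{2r}.
$$

The first $r$ nodes form a *ramp* in the block of $v$, and the others form a ramp in the block of $v'$. The *core* node at $v$ receives $(Q_v,g_v)$ minus the total normalized data of its ramps.

Insert the wire between the core of $J$ and its ramp along $e_0$. It consists of $N$ auxiliary nodes with estimates $z,-z,\dots,z,-z$, where $z$ is the first estimate of that ramp. Its total data are $(\omega I,0)$. Hence a vector that is constant on a block pays exactly the linkage cost of that vertex.

*Weights.* At each core, $\tilde g$ is bounded by an absolute constant, and the eigenvalues of $\tilde Q$ are within $4\theta+3/\Lambda$ of $1$. For small $\theta$ and large $\Lambda$, its condition number is at most $1+\eta$ and $\|z\|_\infty<1/(2r)$.

Thus the soft gap in the middle of each subdivided edge is exactly $1$, and its weight is $1$. Every other gap lies in $(0,1/r]$, so its weight is at least $r^\gamma$.

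*Optimality.* Extend $W^*$ as a constant on each block. Each linkage variable now occupies a subtree of at most three blocks, in one coordinate. Optimality of $W^*$ supplies flows in $[-1,1]$ on the soft edges, with the correct signs, that balance the total force on each such subtree. It remains to bound the flows inside the subtree. Each is a sum of node forces and soft flows on one side of an edge.

There are at most three cores and nine soft flows, each contributing $O(1)$. There are at most $9r$ ramp nodes, each contributing $O(1/r)$. If the subtree contains the wire, the wire's total force is $-\omega[W_J^*]_p$, which is $O(1)$ by balance. Any contiguous part of the wire has force at most $\omega|[W_J^*]_p|+1/r$ in absolute value.

All internal flows are therefore bounded by an absolute constant $C_0$, independent of $r$, $\Lambda$ and $N$. Choosing $r^\gamma\ge C_0$ verifies the optimality conditions.

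*More coordinates.* For $d>2$, give each extra coordinate the alternating pattern on ramps and on the wire. At cores, give it diagonal entry $1$, no cross terms and zero linear term. Each ramp and the wire have zero total linear term in this coordinate. The zero vector therefore has flows at most $1$ and is optimal there.

*Integer data.* All $Q_i$ and $g_i$ are integral and of size $O(\rho^{-4})$. Each $Q_i$ is strictly diagonally dominant, and its only possible off-diagonal entry is $Q_{12}$.

By the four-square theorem, four integer rows $(s,\pm s,0,\dots,0)$ produce $Q_{12}$. For each coordinate, four rows supported on that coordinate and one unit row produce the rest of the diagonal. Give the unit rows the entries of $g_i$ as responses, and give all other rows response zero. This realizes $(Q_i,g_i)$ with $n=5d+4$ integer samples. ∎

### B. Proof of Lemma 2

We choose the digits backwards. Given a target $(\alpha^*,\beta^*)\in[-\theta,\theta]^2$ at stage $i>1$, choose grid points

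$$
\xi_i=\alpha^*+\rho^2/2+\epsilon,\qquad\zeta_i=\beta^*-\epsilon',\qquad|\epsilon|,|\epsilon'|\le\rho^4 .
$$

Both lie in $[-2\theta,2\theta]$. The map (3) sends

$$
\alpha^\circ=\frac{-4\epsilon}{\rho^2+2\epsilon},\qquad\beta^\circ=\frac{(2+\alpha^\circ)\epsilon'}{\rho}
$$

exactly to $(\alpha^*,\beta^*)$. Since $|\alpha^\circ|\le5\rho^2\le\theta$ and $|\beta^\circ|\le3\rho^3\le\theta$, this pair is a valid target for stage $i-1$. At stage $1$, round the target to the grid.

On $[-2\theta,2\theta]^2$, the map (3) is $\rho$-Lipschitz in the maximum norm. By induction, the actual pair at stage $i$ is within $\rho^{i+3}$ of its target, and so it stays in this box. ∎

### C. Proof of Lemma 3

First drop all terms $\psi$ except $\psi(u-v)$. We will check that the dropped terms vanish at the resulting minimizer. Since they are nonnegative, this is then the true minimizer.

Put $s=u-v$. The stationarity equations of the amplifier are

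$$
(3+\omega)t_0-\rho t_1=\rho s,\qquad2t_i=\rho(t_{i-1}+t_{i+1})\quad(0<i<\ell),\qquad t_\ell=\rho t_{\ell-1}.
$$

Their solution is $t_0=\nu_0s$ and $t_i=\nu_it_{i-1}$, where

$$
\nu_\ell=\rho,\qquad\nu_i=\frac{\rho}{2-\rho\nu_{i+1}}\quad(0<i<\ell),\qquad\nu_0=\frac\rho{3+\omega-\rho\nu_1}.
$$

All these ratios lie in $(0,\rho]$. Define

$$
P=3+\omega+\alpha_{\rm I}+\alpha_{\rm II},\quad P'=2+\alpha_{\rm III},\quad\bar u=\frac{\beta_{\rm I}+\beta_{\rm II}}P,\quad\bar v=\frac{\beta_{\rm III}}{P'} .
$$

Then $\Gamma=P(\bar u-\bar v)$ and $|\bar u|,|\bar v|\le2\theta$. Eliminating the encoders and the amplifier leaves, up to a constant, the strictly convex function

$$
\tfrac P2(u-\bar u)^2+\tfrac{P'}2(v-\bar v)^2-\tfrac{\rho\nu_0}2(u-v)^2+\psi(u-v).
$$

Suppose $\Gamma<0$, and take $u=v=(P\bar u+P'\bar v)/(P+P')$. The smooth part has gradient $(\chi,-\chi)$, where $\chi=P'(\bar v-v)\in[0,2]$. Since $\partial\psi(0)=[-2,0]$, this point is optimal. Hence $s=0$ and every $t_i=0$.

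Suppose $\Gamma>0$. The minimizer of the smooth part has

$$
s=\frac{\bar u-\bar v}{1-\rho\nu_0(1/P+1/P')}>0 .
$$

It is therefore optimal, and $t_0>t_1>\dots>t_\ell>0$.

In both cases, $t_{i-1}-t_{i+1}\ge0$, and $u$, $v$ and all $t_i$ have absolute value at most $1$. In each encoder, $x_0=0$ and $x_{i-1}=(\beta_{i-1}+\rho x_i)/(2+\alpha_{i-1})$ for $i>1$. Backward induction gives $|x_i|\le1$. Every soft difference between offsets $4$ and $0$ is thus at least $2$, so all dropped terms vanish.

Finally, the soft differences inside the amplifier are the numbers $t_{i-1}-t_{i+1}$. They are all zero in the first case and all positive in the second. ∎

### D. Proof of Lemma 4

We use the Fourier discrepancy method of [11, 12]. Let a rectangle have indicator $F_a(a')G_q(q')$, with both factors zero outside the input ranges. There are $M^2$ values of $a'$ and at most $4M^2$ values of $q'$.

Put $V=M^{3/2}$ and $\phi(\tau)=\mathbb E\exp(2\pi\mathrm i\tau e)$. Let $U_\tau$ be the $M\times M$ matrix with entries $\exp(2\pi\mathrm i\tau aq)$. By Fourier inversion on $\mathbb Z$, the probability of the rectangle given $\sigma$ is

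$$
M^{-4}\int_{-1/2}^{1/2}\phi(\sigma\tau)\sum_{a,q}\overline{\hat F_a(\tau)}\,[U_\tau]_{a,q}\,\hat G_q(\tau)\,d\tau .
$$

By Cauchy–Schwarz and Parseval, the two conditional probabilities differ by at most

$$
\frac2M\sup_\tau|\phi(\tau)-\phi(-\tau)|\,\|U_\tau\|. \tag{7}
$$

We have $\|U_\tau\|\le M$ and

$$|\phi(\tau)-\phi(-\tau)|\le\min\{2,\ 4\pi V|\tau|,\ 1/(V|\tau|)\}.$$

So frequencies with $|\tau|\le M^{-5/3}$ or $|\tau|\ge1/(2M)$ contribute $O(M^{-1/6})$ to (7).

For the remaining frequencies, an entry of $U_\tau U_\tau^*$ at distance $j\ge1$ from the diagonal is a geometric sum of size at most $1/(2j|\tau|)$. Summing a row gives

$$
\|U_\tau\|^2\le M+\frac{1+\ln M}{|\tau|}=O(M^{5/3}\log M).
$$

Hence (7) is $O(M^{-1/7})$.

Now suppose a protocol has expected length $E$. Stop it after $12E$ bits, which raises its error to at most $5/12$, and fix its coins. Its acceptance probabilities under the two signs differ by at least $1/6$. Its accepting set is a union of at most $2^{12E+O(1)}$ disjoint rectangles. Therefore $E=\Omega(\log M)$. ∎

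### E. Proof of Theorem 1

Take $k=\lfloor b/4\rfloor-O(1)$, so that Lemma 1 gives word length at most $b$. For large $C$, we have $\rho\le\theta$ and $k=\Omega(b)$. Put

$$m=\lfloor S/(100r)\rfloor,\qquad N=2\lfloor K/4\rfloor.$$

Take $\ell=1$ for task i) and $\ell=\lfloor K/(100r)\rfloor$ for task ii). Apply Lemma 1 with the wire between $J$ and encoder I. The network has at most $(3m+2+\ell)(1+3r)+N\le K$ nodes, and $\omega\le K$.

Let $\varepsilon=\theta/(\omega+10)$. Given inputs from Lemma 4, Alice chooses the digits of encoder I, and Bob chooses those of encoders II and III. They use Lemma 2 with the targets

$$
\text{I}:\Big(\frac{\theta a}M,\,-\frac{\theta\varepsilon a'}{M^2}\Big),\qquad
\text{II}:\Big(0,\ \frac{(3+\omega)\varepsilon q}M+\frac{\theta\varepsilon q'}{M^2}\Big),\qquad
\text{III}:\Big(0,\ \frac{2\varepsilon q}M\Big).
$$

These lie in $[-\theta,\theta]^2$ because $|q'|\le3M^2$. At the targets,

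$$
\Gamma=\frac{\theta\varepsilon}{M^2}\,(q'-a'-aq)=\frac{\theta\varepsilon}{M^2}\,\sigma e .
$$

The encoding errors change $\Gamma$ by $O(K2^{-km})$. Choose $M$ as the largest power of four with $M^2\le c'2^{km}/K^2$, for a small constant $c'$. Then the actual $\Gamma$ has sign $\sigma$. Since $km=\Omega(Sb)$ and $Sb\ge C\log K$, a large $C$ gives $\log M=\Omega(Sb)$.

By Lemmas 1 and 3, the adjacent nodes where the blocks of $J$ and $J'$ meet share a cluster exactly when $\sigma=-1$. In task i), we always have $\hat S\le3m+3\le S$. In task ii), we have $\hat S\le3m+3$ when $\sigma=-1$, and $\hat S\ge\ell\ge cK$ when $\sigma=1$. Either task therefore reveals $\sigma$.

Fix any wire edge. All data on one side depend only on Alice's input, and all data on the other side depend only on Bob's. They can simulate a network protocol by exchanging the messages on this edge, with constant overhead per message for passing the turn and for announcing the answer.

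By Lemma 4, the edge carries $\Omega(Sb)$ bits in expectation. The input distribution is the same for all $\Omega(K)$ wire edges. Summing over them gives expected total communication $\Omega(KSb)$. ∎

### F. Proof of Theorem 2

Each capacity is a ratio of integers of size $2^{O(B)}$. The eigenvalues of each $Q_i$ lie between $2^{-O(B)}$ and $2^{O(B)}$, so we may assume $\kappa\le2^{O(B)}$. Comparing the objective at $\hat w$ and at $0$ gives $\|\hat w\|\le2^{O(B)}$.

*Correctness of bisection.* Replacing resolved edges by their linear terms leaves the minimizer unchanged and separates the components. Let $V_i$ be the optimal cost of the subtree of $i$ within its component, as a function of $x_i$. It is strictly convex and differentiable.

The derivative of $\min_y\{V_j(y)+c|y-x|\}$ in $x$ is $V_j'(x)$ clipped to $[-c,c]$. By induction, (5) computes $m_i=-V_i'(\vartheta)$. This proves the rule for top nodes.

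For any other node, $x_i$ is its parent's value clipped to $[l_i,l_i']$, where $V_i'(l_i)=-c_{e(i)}$ and $V_i'(l_i')=c_{e(i)}$. Thus $x_i>\vartheta$ exactly when $l_i>\vartheta$, or when both $l_i'$ and the parent's value exceed $\vartheta$. This is rule (6).

*Convergence.* Use the norm $\|w\|_\mu^2=\sum_i\mu_i\|w_i\|^2$, which dominates the maximum norm. Proximal maps are nonexpansive, and $\|I-Q_i/\mu_i\|\le1-1/(d\kappa)$. So $\Phi$ contracts by this factor, and its fixed point is $\hat w$.

Clip the optimal flows of the rounded problem to the true capacities. This shows that $x$ solves (4) exactly after each entry of $h_i$ is changed by at most $K\delta_t$. Hence $\|x-\Phi(w^t)\|_\mu\le2^{O(B)}\delta_t$. Provided the initial intervals are valid, we obtain

$$
\|w^{t+1}-\hat w\|_\mu\le\Big(1-\frac1{d\kappa}\Big)\|w^t-\hat w\|_\mu+2^{O(B)}\delta_t .
$$

Since $2^{-1/(2d\kappa)}\ge1-1/(2d\kappa)$, this recursion gives

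$$
\|w^t-\hat w\|_\mu\le2^{O(B)}\delta_t,\qquad\|x-\hat w\|_\mu\le2^{O(B)}\delta_t. \tag{8}
$$

These constants do not depend on $C_1$. For large $C_1$, induction on $t$ therefore proves both (8) and the bound $|x_i-w_i^t|\le R_t$ that validates the intervals.

*Message lengths.* All numbers sent in iteration $t$ are multiples of $\delta_t$. By (8), successive iterates differ by at most $2^{O(B)}\delta_t$. The same bound holds between $w_i^t$ and any interval center used at node $i$. These numbers can thus be sent as $O(B)$-bit increments.

Let $f^*$ be the flows (2) at $\hat w$. We claim that $|\varphi_e-f_e^*|\le2^{O(B)}\delta_t$ in each coordinate. On a resolved edge, $\varphi_e$ is the optimal flow of the rounded problem. It equals the sum of $h_j-\mu_jx_j$ below $e$, so the claim follows from (8).

On an unresolved edge, the term $h_i-\mu_i\vartheta$ in (5) is within $2^{O(B)}\delta_t$ of the force at $\hat w_i$. Clipping is 1-Lipschitz and fixes $f_e^*$. The errors therefore add over at most $K$ terms, which proves the claim.

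Successive values of $\varphi_e$ can thus also be sent as $O(B)$-bit increments. At $t=0$, all numbers have $O(B)$ bits outright. An iteration has $O(B)$ bisection steps, so it costs $O(KB^2)$ bits.

*Identification.* Suppose $\hat S\le S$. Introduce one unknown for each fused component of each coordinate, giving at most $dS$ unknowns. Summing the optimality conditions over these components gives a linear system. Its matrix is positive definite, with integer entries of size $2^{O(B)}$. Its right side consists of integers and at most $dS$ signed capacities.

By Cramer's rule, the entries of $\hat w$ have a common denominator at most $2^{C_3SB}$, for a constant $C_3$. Every nonzero difference is thus at least $2^{-C_3SB}$. For large $C_2$, (8) makes the error after Step 2 smaller than a quarter of this. Step 3 then returns the true sign pattern.

*Verification.* Counting the clusters of a pattern costs $O(KB)$ bits. If there are at most $S$, its linear system is determined by the sums of $Q_i$ and $g_i$ over each cluster, together with the locations, signs and capacities of the cut edges. These $O(SB)$ bits are collected and broadcast, and every node solves the system.

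The flows (2) share the solution's common denominator and have $O(SB)$ bits. One more sweep checks all optimality conditions exactly. Step 4 therefore costs $O(KSB)$ bits and accepts only $\hat w$.

The algorithm stops with $S<2\hat S$, after $O(\kappa\hat SB)$ iterations in total. This proves i).

For ii), the linear system is diagonal. A connected subtree has at most $L$ boundary edges, so each unknown involves at most $L$ capacities. Every nonzero edge difference is therefore at least $2^{-O(LB)}$. By (8), thresholding after $O(\kappa LB)$ iterations finds the clusters. ∎
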